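# SHARP ERROR ESTIMATES FOR A LAVRENTIEV TYPE REGULARIZATION OF STATE-CONSTRAINED ELLIPTIC BOUNDARY CONTROL PROBLEMS ON SMOOTH DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization of Tröltzsch and Yousept for Neumann boundary control problems with pointwise state constraints is studied in arbitrary dimension $N\ge2$. It depends on a Lavrentiev parameter $\lambda$ and a Tikhonov parameter $\varepsilon$. Under a Slater condition, the regularized controls are shown to converge on Lipschitz domains whenever $\varepsilon\to0$ and $\lambda^2/\varepsilon\to0$. If, in addition, the boundary and the coefficients are smooth and the bounds belong to $W^{2,\infty}$, the $L^2$-error of the controls is $O(\varepsilon^{1/3}+(\lambda^2/\varepsilon)^{1/(N+2)})$. The constraints may be active up to the boundary. Examples show that neither exponent can be increased. The choice $\varepsilon=\lambda^{6/(N+5)}$ gives the order $\lambda^{2/(N+5)}$, and no parameter rule gives a larger exponent for all such data.

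**Key words.** Boundary control, state constraints, Lavrentiev type regularization, source representation, error estimates, parameter choice.

**AMS subject classifications.** 49J20, 49K20, 49N60, 65K10.

## 1. Introduction

We are concerned with the regularization error for the boundary control problem

$$
(P)\qquad \text{minimize } \frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Gamma u^2\,ds
$$

subject to

$$
Ay=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\qquad y_a\le y\le y_b\ \text{ a.e. in }\Omega. \tag{1.1}
$$

The operator $A$ is elliptic of second order, and $\Gamma$ is the boundary of a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$. We write $S:L^2(\Gamma)\to L^2(\Omega)$ for the mapping $u\mapsto y$, $f(u)$ for the reduced objective functional, and $\bar u$ for the optimal control.

Since the multipliers of state constraints are in general only measures, such problems are usually regularized. Common techniques are the Moreau–Yosida penalization [7] and the Lavrentiev regularization [11]. The latter needs a control that is defined in $\Omega$. Tröltzsch and Yousept [16] made it available for boundary control through the ansatz $u=S^\star v$, which leads to

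$$
(P_{\lambda,\varepsilon})\qquad
\begin{cases}
\text{minimize } f(S^\star v)+\frac\varepsilon2\|v\|_{L^2(\Omega)}^2\ \text{ over } v\in L^2(\Omega)\\
\text{subject to } y_a\le\lambda v+SS^\star v\le y_b\ \text{ a.e. in }\Omega.
\end{cases}
$$

Let $v_{\lambda,\varepsilon}$ be the solution and $u_{\lambda,\varepsilon}=S^\star v_{\lambda,\varepsilon}$. Their main result [16, Theorem 3.4] is the strong convergence $u_{\lambda,\varepsilon}\to\bar u$ for $N=2$, under a Slater condition and the rule

$$
\varepsilon=\sigma_0\lambda^{1+\sigma_1},\qquad \sigma_0>0,\quad 0\le\sigma_1<1. \tag{1.2}
$$

In [17], they carried the convergence theorem over to higher dimensions by means of the spectral theorem. Parabolic versions of the method are treated in [12, 13]. We are not aware of convergence rates for $(P_{\lambda,\varepsilon})$.

Rates are known for other methods. For the virtual control concept we refer to Krumbiegel and Rösch [9] and to Krumbiegel, Meyer and Rösch [8]; the latter work imposes the state constraints in an interior subdomain. Hintermüller, Schiela and Wollner [6] derived estimates for the Moreau–Yosida method whose exponents depend on the dimension and on the smoothness of the state. The exponent $1/(N+2)$ below stems from the same local scaling at an interior contact point as in their work.

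Our main result, Theorem 4.1, assumes a Slater condition, a smooth boundary, smooth coefficients and $y_a,y_b\in W^{2,\infty}(\Omega)$. It states that

$$
\|u_{\lambda,\varepsilon}-\bar u\|_{L^2(\Gamma)}\le C\Big(\varepsilon^{1/3}+\big(\lambda^2/\varepsilon\big)^{1/(N+2)}\Big)\qquad\text{for }\lambda^2\le\varepsilon\le1. \tag{1.3}
$$

Nothing is assumed about the active sets or the regularity of $\bar u$. We also prove that neither exponent can be increased. It follows that the worst-case order of the rule (1.2) is exactly $\lambda^{(1-\sigma_1)/(N+2)}$. The best exponent, $2/(N+5)$, is reached by $\varepsilon=\lambda^{6/(N+5)}$, which lies outside (1.2). For $N=2$ this gives $\lambda^{2/7}$, whereas the rule $\varepsilon=\lambda^{3/2}$ used in the computations of [16] gives $\lambda^{1/8}$.

The main difficulty is that the constraints reach the boundary, where the state of an $L^2$-control may be unbounded if $N\ge3$. We handle it with two tools. The first is a smoothing of the Dirichlet trace of the state that almost preserves the constraints in all of $\Omega$. It yields $\bar u\in H^1(\Gamma)$. Obtaining regularity from a resolvent that respects the constraints is an idea of Brezis and Stampacchia [2]. The second tool is a maximal function estimate that limits the cancellation between the multipliers of the two bounds.

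All results hold for every $N\ge2$. The rates are proved only for smooth domains, so they do not cover polygons. On Lipschitz domains, we prove convergence under the Slater condition whenever $\varepsilon\to0$ and $\lambda^2/\varepsilon\to0$. Neither of these two requirements can be dropped.

Section 2 fixes the setting. Convergence on Lipschitz domains is shown in Section 3, and (1.3) is proved in Section 4. Section 5 contains the lower bounds and their consequences for the choice of the parameters.

## 2. General assumptions and notation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Let $\alpha>0$, $y_d\in L^2(\Omega)$ and $y_a,y_b\in C(\bar\Omega)$ with $y_a<y_b$. The operator

$$
Ay=-\sum_{i,j=1}^N D_i(a_{ij}D_jy)+c_0y
$$

is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ and $0\le c_0\in L^\infty(\Omega)$, $c_0\not\equiv0$. The symbol $\partial_n$ denotes its conormal derivative. We also regard $Su$ as an element of $H^1(\Omega)$.

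Subscripts $\Omega$ and $\Gamma$ indicate $L^2$-norms and inner products, so that

$$
f(u)=\tfrac12\|Su-y_d\|_\Omega^2+\tfrac\alpha2\|u\|_\Gamma^2 .
$$

We assume that $(P)$ has a feasible control and put $j=f(\bar u)$. The parameters $\lambda,\varepsilon$ are positive, $j_{\lambda,\varepsilon}$ is the optimal value of $(P_{\lambda,\varepsilon})$, and

$$
t:=\lambda^2/\varepsilon .
$$

Generic constants $c,C>0$ may depend on the data. They never depend on $\lambda,\varepsilon$ or on the parameters $h,\tau$ introduced later.

**Definition 2.1.** *The Slater condition holds if there are $u_0\in L^2(\Gamma)$ and $\delta>0$ with $y_a+\delta\le Su_0\le y_b-\delta$ a.e. in $\Omega$.*

This is implied by the Slater condition in [16, Assumption 3.1].

### 2.1. Standard results

The operator $S$ is compact and injective. The function $S^\star v$ is the trace of the solution of $Aw=v$, $\partial_nw=0$. Problem $(P_{\lambda,\varepsilon})$ has a unique solution [16, Theorem 3.2]. For $q>N-1$, $q\ge2$, the operator $S$ is bounded from $L^q(\Gamma)$ to $C(\bar\Omega)$, see [3, 14].

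Let $E\varphi$ denote the solution of $Ay=0$, $y|_\Gamma=\varphi$. The operator $E$ preserves positivity, maps $C(\Gamma)$ into $C(\bar\Omega)$, and satisfies $c\le E1\le1$.

The Dirichlet-to-Neumann operator $\Lambda=\partial_nE$ is positive and self-adjoint in $L^2(\Gamma)$, with $\Lambda^{-1}u=(Su)|_\Gamma$. By the weak maximum principle, $(I+\tau\Lambda)^{-1}$ preserves positivity and is a contraction in $L^\infty(\Gamma)$ for $\tau>0$. Arendt and ter Elst [1] proved that, under the above assumptions, the semigroup generated by $-\Lambda$ restricts to a strongly continuous semigroup on $C(\Gamma)$. Hence

$$
(I+\tau\Lambda)^{-1}\psi\to\psi\ \text{ uniformly as }\tau\to0,\qquad\text{for every }\psi\in C(\Gamma). \tag{2.1}
$$

## 3. Regularization on Lipschitz domains

### 3.1. Auxiliary results

We first show that the Slater condition implies the approximability condition of [16, Definition 3.1] in every dimension. The planar case corresponds to [16, Lemma 3.2].

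**Lemma 3.1.** *Under the Slater condition, $\bar u$ is the $L^2(\Gamma)$-limit of feasible controls of the form $S^\star v$, $v\in L^2(\Omega)$.*

*Proof.* It suffices to approximate $u=(1-\theta)\bar u+\theta u_0$ for fixed $\theta\in(0,1)$. With $\eta=\theta\delta/4$ we have $y_a+4\eta\le Su\le y_b-4\eta$. The same bounds hold for the trace $\varphi$ of $Su$.

Put $R_\tau=(I+\tau\Lambda)^{-1}$. Then $R_\tau u\to u$ in $L^2(\Gamma)$ as $\tau\to0$, and

$$
R_\tau u=(\varphi-R_\tau\varphi)/\tau\in L^\infty(\Gamma).
$$

The trace of $SR_\tau u$ is $R_\tau\varphi$. By (2.1), $R_\tau\varphi\le R_\tau(y_b-4\eta)\le y_b-3\eta$ for small $\tau$. Thus $SR_\tau u\le E(y_b-3\eta)$. By continuity, the right-hand side is at most $y_b-2\eta$ in a neighborhood of $\Gamma$ that does not depend on $\tau$. On the compact remainder of $\Omega$, interior estimates give $SR_\tau u\to Su$ uniformly. The lower bound is treated alike. For small $\tau$ we therefore have

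$$
y_a+2\eta\le SR_\tau u\le y_b-2\eta\quad\text{in }\Omega .
$$

It remains to approximate $R_\tau u$ in $L^N(\Gamma)$ by elements of the range of $S^\star$, because the states then converge uniformly. Traces of functions $\psi\in C^\infty(\mathbb R^N)$ are dense in $L^N(\Gamma)$. For such $\psi$, let $w_\sigma$ solve $w_\sigma+\sigma Aw_\sigma=\psi$, $\partial_nw_\sigma=0$. Then $|w_\sigma|\le\|\psi\|_{L^\infty(\Omega)}$ and $w_\sigma\to\psi$ in $H^1(\Omega)$ as $\sigma\downarrow0$. Consequently $S^\star Aw_\sigma=w_\sigma|_\Gamma\to\psi$ in $L^N(\Gamma)$. ∎

**Lemma 3.2.** *If $S^\star\tilde v$ is feasible for $(P)$, then*

$$
j_{\lambda,\varepsilon}\le(1+t)\big(f(S^\star\tilde v)+\varepsilon\|\tilde v\|_\Omega^2\big)\qquad\text{for all }\lambda,\varepsilon>0 .
$$

*Proof.* Let $z=SS^\star\tilde v$ and $v=(\lambda I+SS^\star)^{-1}z$. Then $v$ is feasible for $(P_{\lambda,\varepsilon})$ and $\|v\|_\Omega\le\|\tilde v\|_\Omega$. The identity $S^\star v=(\lambda I+S^\star S)^{-1}S^\star S\,S^\star\tilde v$ gives $\|S^\star v\|_\Gamma\le\|S^\star\tilde v\|_\Gamma$. Since $SS^\star v=z-\lambda v$, Young's inequality yields

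$$
\|SS^\star v-y_d\|_\Omega^2\le(1+t)\|z-y_d\|_\Omega^2+(1+t^{-1})\lambda^2\|v\|_\Omega^2 .
$$

Here $(1+t^{-1})\lambda^2=(1+t)\varepsilon$. Adding the three terms of the objective functional proves the claim. ∎

### 3.2. Passage to the limit

**Theorem 3.1.** *Let $\varepsilon_n\to0$ and $\lambda_n^2/\varepsilon_n\to0$. Assume that either (i) the Slater condition holds, or (ii) $\varepsilon_n/\lambda_n$ is bounded. Then $u_{\lambda_n,\varepsilon_n}\to\bar u$ strongly in $L^2(\Gamma)$.*

Case (ii) follows the spectral approach of [17] and is included for completeness.

*Proof.* Write $u_n,v_n,j_n,t_n$ for the quantities associated with $(\lambda_n,\varepsilon_n)$. We first show $\limsup j_n\le j$. In case (i), this follows from Lemmas 3.1 and 3.2.

In case (ii), $\hat v_n=(\lambda_nI+SS^\star)^{-1}S\bar u$ is feasible for the regularized problem. Let $s_k>0$ be the eigenvalues of $S^\star S$ and $\bar u_k$ the corresponding coefficients of $\bar u$. Since $\lambda_n\to0$, dominated convergence gives

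$$
\|S^\star\hat v_n-\bar u\|_\Gamma^2+\lambda_n\|\hat v_n\|_\Omega^2=\sum_k\frac{\lambda_n}{\lambda_n+s_k}\,\bar u_k^2\to0 .
$$

Again $\limsup j_n\le j$.

In both cases $\{u_n\}$ is bounded, and $\|\lambda_nv_n\|_\Omega^2\le2t_nj_n\to0$. Every weak accumulation point of $\{u_n\}$ is thus feasible for $(P)$. By lower semicontinuity it is optimal, so it equals $\bar u$. Hence $u_n\rightharpoonup\bar u$ and $f(u_n)\to f(\bar u)$. As $S$ is compact, this implies $\|u_n\|_\Gamma\to\|\bar u\|_\Gamma$, and strong convergence follows. ∎

## 4. Error estimates

The following assumption is in force throughout this section.

**Assumption 4.1.** *The boundary $\Gamma$ is of class $C^\infty$, $a_{ij},c_0\in C^\infty(\bar\Omega)$, $y_a,y_b\in W^{2,\infty}(\Omega)$, and the Slater condition holds.*

We use some classical facts, cf. [4, 15]. The operator $\Lambda$ is a pseudodifferential operator of order one and an isomorphism from $H^{s+1}(\Gamma)$ onto $H^s(\Gamma)$ for all $s$. The mappings $E:L^2(\Gamma)\to L^2(\Omega)$ and $S:H^{1/2}(\Gamma)\to H^2(\Omega)$ are bounded. By $H^2$-regularity and the trace theorem, $S^\star:L^2(\Omega)\to H^{3/2}(\Gamma)$ is bounded and has a bounded right inverse.

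Let $d(x)$ be the distance from $x$ to $\Gamma$ in the Riemannian metric $(a_{ij})^{-1}$. It is comparable to the Euclidean distance. The Dirichlet Green function $\mathcal G$ of $A$ is symmetric and obeys the classical bounds

$$
|\nabla_z\mathcal G(x,z)|\le C|x-z|^{1-N},\qquad |\nabla_z^k\mathcal G(x,z)|\le C\,d(x)\,|x-z|^{1-N-k}\quad(k=0,1,2), \tag{4.1}
$$

cf. [5]. The cases $k=1,2$ follow from $k=0$ by local Schauder estimates. In particular,

$$
E\varphi(x)=\int_\Gamma\mathcal P(x,z)\varphi(z)\,ds(z),\qquad 0\le\mathcal P(x,z)\le C\,d(x)\,|x-z|^{-N}. \tag{4.2}
$$

### 4.1. Tangential smoothing

Define the operator $L$ on $\Gamma$ by

$$
(L\varphi,\psi)_\Gamma=\int_\Gamma\langle\nabla_\Gamma\varphi,\nabla_\Gamma\psi\rangle\,ds,
$$

where the gradient and the inner product refer to the metric induced by $(a_{ij})^{-1}$. It is elliptic, and its resolvents $(I+\tau L)^{-1}$, $\tau\ge0$, preserve positivity and constants.

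For small $d_0>0$, boundary normal coordinates identify the collar $\{d<3d_0\}$ with $\Gamma\times[0,3d_0)$. In this way $L$ acts on each level surface of $d$, and

$$
A=-\partial_d^2+L+d\,Q_2+Q_1+b\,\partial_d . \tag{4.3}
$$

Here $b$ is a smooth function and $Q_k$ is a tangential differential operator of order at most $k$ with smooth coefficients. We fix a smooth cut-off function $\chi=\chi(d)\in[0,1]$ with $\chi=1$ for $d\le d_0$ and $\chi=0$ for $d\ge2d_0$.

**Lemma 4.1.** *For all $\varphi\in H^2(\Gamma)\cap L^\infty(\Gamma)$,*

$$
\|\chi LE\varphi-EL\varphi\|_{L^\infty(\Omega)}\le C\|\varphi\|_{L^\infty(\Gamma)} .
$$

*Proof.* Approximating $\varphi$ by $e^{-\sigma L}\varphi$, we may assume that $\varphi$ is smooth. We normalize $\|\varphi\|_{L^\infty(\Gamma)}=1$. Then $y=E\varphi$ satisfies $|\nabla^ky|\le Cd^{-k}$ by interior estimates. The function $w=\chi Ly-EL\varphi$ vanishes on $\Gamma$, and (4.3) gives

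$$
Aw=\chi\big(d\,[Q_2,L]y+[Q_1,L]y+[b,L]\partial_dy\big)+[A,\chi]Ly .
$$

The last term is supported in $\{d\ge d_0\}$ and is bounded. The three commutators in parentheses are tangential operators of orders at most three, two and one. Let $X_1,\dots,X_m$ be smooth vector fields spanning the tangent spaces of $\Gamma$. Factoring out one tangential derivative, we obtain

$$
Aw=F_0+\sum_{i=1}^mX_iF_i,\qquad |F_i|\le C/d\quad(0\le i\le m),
$$

with $F_1,\dots,F_m$ supported in $\{d\le2d_0\}$. Integration by parts along the level surfaces of $d$ yields

$$
|w(x)|\le C\int_\Omega\frac{\mathcal G(x,z)}{d(z)}\,dz+C\sum_{i=1}^m\int_{\{d\le2d_0\}}\frac{|X_i\mathcal G(x,z)|}{d(z)}\,dz,
$$

where $X_i$ acts on $z$. The first integral is bounded, since $\mathcal G(x,z)\le Cd(z)|x-z|^{1-N}$.

We split each of the other integrals at $|x-z|=c\,d(x)$, with $c$ so small that $d(z)\ge d(x)/2$ on the inner part. By the first bound in (4.1), the inner part contributes at most $C$. On the outer part we use

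$$
|X_i\mathcal G(x,z)|\le C\,d(x)\,d(z)\,|x-z|^{-N-1}. \tag{4.4}
$$

To see (4.4), suppose first that $d(z)$ is below a small multiple of $|x-z|$. Since $X_i\mathcal G(x,\cdot)$ vanishes on $\Gamma$, we can integrate (4.1) for $k=1,2$ along the normal line from $\Gamma$ to $z$. Otherwise, (4.4) follows directly from (4.1) with $k=1$.

The outer part is thus at most $Cd(x)\int_{|x-z|>cd(x)}|x-z|^{-N-1}dz\le C$. ∎

For $0\le h\le d_0$, we set $\Omega_h=\{x\in\Omega: d(x)\ge h\}$ and

$$
U_h=\{u\in L^2(\Gamma):\ y_a\le Su\le y_b\ \text{ a.e. on }\Gamma\text{ and everywhere in }\Omega_h\}.
$$

Then $U_0$ is the feasible set of $(P)$, and $U_0\subset U_h$. Our smoothing operator is

$$
T_\tau=\Lambda(I+\tau L)^{-1}\Lambda^{-1}:\ L^2(\Gamma)\to H^2(\Gamma).
$$

It satisfies $T_\tau u\to u$ in $L^2(\Gamma)$ as $\tau\to0$.

**Lemma 4.2.** *Let $R>0$. There are $\tau_0,c,C>0$ such that, for $0\le h\le d_0$, $0<\tau\le\tau_0$ and $u\in U_h$ with $\|u\|_\Gamma\le R$, the control $u_\tau=T_\tau u$ satisfies*

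$$
y_a-C\tau\le Su_\tau\le y_b+C\tau\quad\text{on }\Gamma\cup\Omega_h, \tag{4.5}
$$

$$
f(u_\tau)+c\tau\|u_\tau\|_{H^1(\Gamma)}^2+c\tau^2\|u_\tau\|_{H^2(\Gamma)}^2\le f(u)+C\tau. \tag{4.6}
$$

*Proof.* Put $\varphi=\Lambda^{-1}u$, $\varphi_\tau=(I+\tau L)^{-1}\varphi$ and $y_\tau=E\varphi_\tau=Su_\tau$. The constraint on $\Gamma$ gives $\|\varphi_\tau\|_{L^\infty(\Gamma)}\le C$. Applying $E$ to $\varphi_\tau+\tau L\varphi_\tau=\varphi$ and using Lemma 4.1, we find

$$
|(I+\tau\chi L)y_\tau-Su|\le C\tau\quad\text{in }\Omega .
$$

On $\Gamma$ the same difference vanishes. Since $\chi Ly_b$ is bounded uniformly on the level surfaces of $d$,

$$
(I+\tau\chi L)(y_\tau-y_b)\le C\tau\quad\text{on }\Gamma\cup\Omega_h .
$$

Where $\chi=0$, this is the upper bound in (4.5). On each of the remaining level surfaces, $\chi$ is constant, and we apply the resolvent $(I+\tau\chi L)^{-1}$. The lower bound is analogous.

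For (4.6), we start from $u=u_\tau+\tau\Lambda L\varphi_\tau$. The commutator $[\Lambda,L]$ has order two, so that

$$
(u_\tau,\Lambda L\varphi_\tau)_\Gamma\ge(u_\tau,Lu_\tau)_\Gamma-C\|u_\tau\|_\Gamma\|u_\tau\|_{H^1(\Gamma)}\ge c\|u_\tau\|_{H^1(\Gamma)}^2-C\|u_\tau\|_\Gamma^2 .
$$

Ellipticity gives $\|\Lambda L\varphi_\tau\|_\Gamma^2\ge c\|u_\tau\|_{H^2(\Gamma)}^2-C\|u_\tau\|_\Gamma^2$. Expanding $\|u\|_\Gamma^2$, we arrive at

$$
(1-C\tau)\|u_\tau\|_\Gamma^2+c\tau\|u_\tau\|_{H^1(\Gamma)}^2+c\tau^2\|u_\tau\|_{H^2(\Gamma)}^2\le\|u\|_\Gamma^2 .
$$

In particular, $\|u_\tau\|_\Gamma\le2R$ for small $\tau$. The tracking terms of $u$ and $u_\tau$ therefore differ by at most

$$
C\|S(u-u_\tau)\|_\Omega=C\tau\|EL\varphi_\tau\|_\Omega\le C\tau\|u_\tau\|_{H^1(\Gamma)} .
$$

Young's inequality now gives (4.6). ∎

We apply (4.5) to the Slater point, with the bounds $y_a+\delta$ and $y_b-\delta$. After halving $\delta$, we may then assume $u_0\in H^2(\Gamma)$.

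As in [8, 9, 16], the Slater point is used to restore feasibility. If $Su$ violates the bounds on $\Gamma\cup\Omega_h$ by at most $\eta\le\delta$, then

$$
\tilde u=\Big(1-\frac\eta\delta\Big)u+\frac\eta\delta\,u_0\in U_h,\qquad f(\tilde u)\le f(u)+\frac\eta\delta f(u_0). \tag{4.7}
$$

### 4.2. Auxiliary problem

We next remove the constraints in a boundary layer, but keep them on $\Gamma$:

$$
(P^h)\qquad\text{minimize } f(u)\ \text{ over }u\in U_h .
$$

Let $u^h$ be the unique solution and $y^h=Su^h$. Note that $u^0=\bar u$ and $f(u^h)\le j$. Hence $\|u^h\|_\Gamma\le C$.

**Lemma 4.3.** *There are $h_0,\tau_1\in(0,1]$ with the following properties.*

*(i) For $0\le h\le h_0$,*

$$
\|u^h\|_{H^1(\Gamma)}\le C,\qquad \tfrac\alpha2\|u^h-\bar u\|_\Gamma^2\le j-f(u^h)\le Ch^2 .
$$

*In particular, $\bar u\in H^1(\Gamma)$.*

*(ii) For $0<\tau\le\tau_1$, there is $\tilde v\in L^2(\Omega)$ such that $S^\star\tilde v$ is feasible for $(P)$ and*

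$$
f(S^\star\tilde v)\le j+C\tau,\qquad \|\tilde v\|_\Omega^2\le C\tau^{-1/2}.
$$

*Proof.* Apply (4.7) to $T_\tau u^h$, with $\eta=C\tau$ from (4.5) and $\tau$ small. The resulting control $\tilde u\in U_h$ satisfies $f(u^h)\le f(\tilde u)\le f(T_\tau u^h)+C\tau$. Together with (4.6), this gives

$$
f(\tilde u)\le f(u^h)+C\tau,\qquad \|T_\tau u^h\|_{H^1(\Gamma)}^2+\tau\|T_\tau u^h\|_{H^2(\Gamma)}^2\le C .
$$

Letting $\tau\to0$ proves the $H^1$-bound. For $h=0$, interpolation and $u_0\in H^2(\Gamma)$ yield $\|\tilde u\|_{H^{3/2}(\Gamma)}^2\le C\tau^{-1/2}$. The right inverse of $S^\star$ then provides $\tilde v$ as in (ii).

Let now $h>0$ be small. By (4.3), $A\big(d(h-d)\big)\ge1$ in the layer $\{0<d<h\}$. The function $y^h-y_b$ is nonpositive on the boundary of this layer, and $A(y^h-y_b)\le C$. The maximum principle gives $y^h-y_b\le Cd(h-d)\le Ch^2$ in the layer. Likewise $y_a-y^h\le Ch^2$. Using (4.7) for the set $U_0$, we obtain $j\le f(u^h)+Ch^2$. The remaining inequality in (i) follows from $\bar u\in U_h$ and the strong convexity of $f$. ∎

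The next lemma provides multipliers for $(P^h)$. Its essential point is that the boundary multiplier is bounded in $L^2(\Gamma)$ uniformly in $h$.

**Lemma 4.4.** *For $0<h\le h_0$, there are $\omega\in L^2(\Gamma)$ and nonnegative Radon measures $\mu_a,\mu_b$ on $\Omega_h$ such that*

$$
f'(u^h)u+(\omega,Su)_\Gamma+\int_{\Omega_h}Su\,d(\mu_b-\mu_a)=0\qquad\forall u\in L^2(\Gamma). \tag{4.8}
$$

*Both $\mu_b$ and $\omega^+$ are concentrated on $\{y^h=y_b\}$, and both $\mu_a$ and $\omega^-$ on $\{y^h=y_a\}$. Moreover,*

$$
\mu_a(\Omega_h)+\mu_b(\Omega_h)+\|\omega\|_\Gamma\le C .
$$

*Proof. Step 1: existence.* Let $U_\Gamma$ be the convex set of controls whose states satisfy the bounds on $\Gamma$. The mapping $S:L^2(\Gamma)\to C(\Omega_h)$ is bounded, and $u_0\in U_\Gamma$ is strictly feasible on the compact set $\Omega_h$. The multiplier rule for convex problems [10, Section 8.3] yields measures $\mu_a,\mu_b\ge0$, supported in the respective contact sets, with

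$$
f'(u^h)(u-u^h)+\int_{\Omega_h}(Su-y^h)\,d(\mu_b-\mu_a)\ge0\qquad\forall u\in U_\Gamma . \tag{4.9}
$$

The choice $u=u_0$ shows $\delta(\mu_a+\mu_b)(\Omega_h)\le f'(u^h)(u_0-u^h)\le C$. Define

$$
\nu=-\alpha\Lambda u^h-E^\star(y^h-y_d),\qquad \beta_i=\int_{\Omega_h}\mathcal P(x,\cdot)\,d\mu_i(x)\quad(i=a,b),\qquad \omega=\nu-\beta_b+\beta_a .
$$

By Lemma 4.3, $\|\nu\|_\Gamma\le C$. The functions $\beta_a,\beta_b$ are nonnegative, and they are bounded for each fixed $h$. Since $f'(u^h)u=-(\nu,Su)_\Gamma$, equation (4.8) holds.

Inequality (4.9) now says that $(\omega,\varphi-y^h)_\Gamma\le0$ for all $\varphi\in H^1(\Gamma)$ with $y_a\le\varphi\le y_b$. By approximation and truncation, this extends to all $\varphi\in L^2(\Gamma)$ between the bounds. Hence $\omega\ge0$ where $y^h>y_a$, and $\omega\le0$ where $y^h<y_b$.

*Step 2: separation of the two bounds.* Let $\Gamma_b$ be the subset of $\Gamma$ where $y^h\ge(y_a+y_b)/2$, and let $\Gamma_a=\Gamma\setminus\Gamma_b$. The sign of $\omega$ gives $\beta_b\le\nu+\beta_a$ on $\Gamma_b$ and $\beta_a\le-\nu+\beta_b$ on $\Gamma_a$. Therefore

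$$
\beta:=\beta_a+\beta_b\le|\nu|+2\beta_a1_{\Gamma_b}+2\beta_b1_{\Gamma_a}. \tag{4.10}
$$

Since $y_b-y_a\ge2\delta$, we have $y_b-y^h\ge\delta1_{\Gamma_a}$ on $\Gamma$. At a point $x\in\operatorname{supp}\mu_b$ we have $y^h(x)=y_b(x)$, and thus

$$
\delta\,(E1_{\Gamma_a})(x)\le(Ey_b)(x)-y^h(x)=(Ey_b-y_b)(x)\le C\,d(x). \tag{4.11}
$$

The last step uses (4.1), because $Ey_b-y_b$ vanishes on $\Gamma$ and $Ay_b$ is bounded.

*Step 3: the bound for $\omega$.* Let $0\le\psi\in L^2(\Gamma)$. Put $\psi^*=\big(\mathcal M(\psi^{3/2})\big)^{2/3}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator on $\Gamma$. As $\mathcal M$ is bounded in $L^{4/3}(\Gamma)$, we have $\|\psi^*\|_\Gamma\le C\|\psi\|_\Gamma$.

For $x\in\Omega$, let $I_x=\{z\in\Gamma:|z-x|\le Kd(x)\}$. By (4.2), the integral of $\mathcal P(x,\cdot)$ over $\Gamma\setminus I_x$ is at most $C/K$. Since $E1\ge c$, we can fix $K$ such that $(E1_{I_x})(x)\ge c$ for all $x$, with a smaller $c$. For $z\in I_x$, (4.2) also gives

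$$
\mathcal P(x,z')\le C\,d(x)\,\big(d(x)+|z-z'|\big)^{-N},
$$

whence $E(\psi^{3/2})(x)\le C\mathcal M(\psi^{3/2})(z)$. We take the power $2/3$ and integrate over $z\in I_x$ against $\mathcal P(x,z)$. This shows

$$
\big(E(\psi^{3/2})(x)\big)^{2/3}\le C\,(E\psi^*)(x).
$$

By Hölder's inequality and (4.11),

$$
E(\psi1_{\Gamma_a})(x)\le C\,d(x)^{1/3}(E\psi^*)(x)\qquad\forall x\in\operatorname{supp}\mu_b .
$$

Let $\sigma>0$. We use this estimate where $d(x)\le\sigma$, and $E\psi(x)\le C_\sigma\|\psi\|_\Gamma$ elsewhere. Integration with respect to $\mu_b$ gives

$$
(\beta_b1_{\Gamma_a},\psi)_\Gamma\le C\sigma^{1/3}(\beta_b,\psi^*)_\Gamma+C_\sigma\|\psi\|_\Gamma\le\big(C\sigma^{1/3}\|\beta\|_\Gamma+C_\sigma\big)\|\psi\|_\Gamma .
$$

The same argument applies to $\beta_a1_{\Gamma_b}$. From (4.10) we conclude

$$
\|\beta\|_\Gamma\le C\sigma^{1/3}\|\beta\|_\Gamma+C_\sigma,
$$

where $C$ and $C_\sigma$ are independent of $h$, and $C$ is independent of $\sigma$. For small fixed $\sigma$, the first term on the right is absorbed. Hence $\|\omega\|_\Gamma\le\|\nu\|_\Gamma+\|\beta\|_\Gamma\le C$. ∎

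### 4.3. The regularization error

We measure the infeasibility of a control by

$$
r(u)=\|(Su-y_b)^+\|_\Omega+\|(y_a-Su)^+\|_\Omega .
$$

**Lemma 4.5.** *For all $u\in L^2(\Gamma)$ and $0<h\le h_0$,*

$$
f(u)\ge j+\frac\alpha8\|u-\bar u\|_\Gamma^2-C\big(h^2+h^{-N/2}r(u)\big).
$$

*Proof.* Let $y=Su$. Lemma 4.4 gives

$$
-f'(u^h)(u-u^h)=(\omega^+,y-y_b)_\Gamma+(\omega^-,y_a-y)_\Gamma+\int(y-y_b)\,d\mu_b+\int(y_a-y)\,d\mu_a . \tag{4.12}
$$

We estimate the terms containing $y_b$. The other two are treated in the same way.

Each $x\in\Omega_h$ is the center of a ball of radius $ch$ in $\Omega$, and $A(y-y_b)\le C$. The local maximum principle [4, Theorem 9.20] yields

$$
(y-y_b)(x)\le C\big(h^{-N/2}r(u)+h^2\big)\qquad\forall x\in\Omega_h. \tag{4.13}
$$

For the boundary term, we integrate along normal segments of length $h^2$. For $\zeta\in H^1(\Omega)$ this gives

$$
\|\zeta^+\|_\Gamma\le C\big(h^{-1}\|\zeta^+\|_\Omega+h\|\nabla\zeta\|_{L^2(\{d<h^2\})}\big).
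$$

Take $\zeta=y-y_b=(y-y^h)+(y^h-y_b)$. We have $\|\nabla(y-y^h)\|_\Omega\le C\|u-u^h\|_\Gamma$. By Lemma 4.3, $y^h-y_b$ is bounded in $H^2(\Omega)$. The trace theorem on the level surfaces of $d$ then gives $\|\nabla(y^h-y_b)\|_{L^2(\{d<h^2\})}\le Ch$. Therefore

$$
\|(y-y_b)^+\|_\Gamma\le C\big(h^{-1}r(u)+h\|u-u^h\|_\Gamma+h^2\big). \tag{4.14}
$$

We insert (4.13) and (4.14) in (4.12) and use the bounds of Lemma 4.4. Since $h^{-1}\le h^{-N/2}$, Young's inequality gives

$$
\begin{aligned}
f(u)&\ge f(u^h)+f'(u^h)(u-u^h)+\frac\alpha2\|u-u^h\|_\Gamma^2\\
&\ge f(u^h)+\frac\alpha4\|u-u^h\|_\Gamma^2-C\big(h^2+h^{-N/2}r(u)\big).
\end{aligned}
$$

The assertion now follows from Lemma 4.3(i). ∎

**Theorem 4.1.** *Let $N\ge2$ and let Assumption 4.1 hold. Then there is a constant $C$ such that, for all $\lambda,\varepsilon>0$ with $\lambda^2\le\varepsilon\le1$,*

$$
\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma^2+\varepsilon\|v_{\lambda,\varepsilon}\|_\Omega^2+|j_{\lambda,\varepsilon}-j|\le C\Big(\varepsilon^{2/3}+\big(\lambda^2/\varepsilon\big)^{2/(N+2)}\Big).
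$$

*Proof.* We have $t\le1$. Lemma 3.2 and Lemma 4.3(ii) with $\tau=\tau_1\varepsilon^{2/3}$ give

$$
j_{\lambda,\varepsilon}\le(1+t)\big(j+C\tau+C\varepsilon\tau^{-1/2}\big)\le j+C\big(\varepsilon^{2/3}+t\big). \tag{4.15}
$$

The constraints of $(P_{\lambda,\varepsilon})$ imply $r(u_{\lambda,\varepsilon})\le2\lambda\|v_{\lambda,\varepsilon}\|_\Omega$. By Lemma 4.5 and Young's inequality,

$$
j_{\lambda,\varepsilon}\ge j+\frac\alpha8\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma^2+\frac\varepsilon4\|v_{\lambda,\varepsilon}\|_\Omega^2-C\big(h^2+t\,h^{-N}\big). \tag{4.16}
$$

We choose $h=h_0t^{1/(N+2)}$ and combine (4.15) with (4.16), noting that $t\le t^{2/(N+2)}$. ∎

## 5. Sharpness of the estimates

In this section $A=-\Delta+I$, $\alpha>0$ is arbitrary, and $\Omega\subset\mathbb R^N$ is any bounded $C^\infty$-domain. After a translation, $\Omega$ contains a ball $B_{3r_0}(0)$. We construct two examples with known solutions, both of which satisfy Assumption 4.1.

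### 5.1. Test example 1

This example has a single interior contact point. Let

$$
y_a=-1,\qquad y_b(x)=|x|^2+(x_1^+)^2 .
$$

A spherical mean of a solution of $Ay=0$ equals its value at the center times a positive factor that depends only on the radius. We can thus choose a radial function $0\le y_d\in C_c^\infty(B_{r_0}(0))$ such that

$$
\int y_d(\xi)\,(Su)(x+\xi)\,d\xi=(Su)(x)\qquad\text{for }|x|\le r_0,\ u\in L^2(\Gamma). \tag{5.1}
$$

It follows that

$$
f(u)=f(0)-(Su)(0)+\tfrac12\|Su\|_\Omega^2+\tfrac\alpha2\|u\|_\Gamma^2 . \tag{5.2}
$$

Feasible controls satisfy $(Su)(0)\le0$, so that $\bar u=0$ and $j=f(0)$. A small negative multiple of $\cosh x_1$ is the state of a Slater point.

**Theorem 5.1.** *For these data there are $c,\lambda_*>0$ and $\varepsilon_*\in(0,1]$ such that*

$$
\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma\ge c\,\min\{1,\lambda^2/\varepsilon\}^{1/(N+2)}\qquad\text{for }\lambda\le\lambda_*,\ \varepsilon\le\varepsilon_* .
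$$

*Proof.* We regard $y_b$ as a function on $\mathbb R^N$, positively homogeneous of degree two. Fix $a>0$ such that $\rho=(a-y_b)^+$ has integral one. Put $\kappa=\frac12\|\sinh x_1\|_\Omega^2+\frac\alpha2\|\partial_n\sinh x_1\|_\Gamma^2$ and

$$
m(s)=a-\frac12\int_{\mathbb R^N}\big((a+s\xi_1-y_b(\xi))^+\big)^2d\xi-\kappa s^2 .
$$

Then

$$
m(0)=\int\big(\rho\,y_b+\tfrac12\rho^2\big)\,d\xi>0,\qquad m'(0)=-\int\xi_1\rho\,d\xi>0 .
$$

The second sign is due to the asymmetry of $y_b$. Fix $s>0$ with $2c_1:=m(s)-m(0)>0$.

*Step 1: an upper bound for $j_{\lambda,\varepsilon}$.* Let $h$ be small, and suppose that $\lambda\le h^2$ and $t\ge h^{N+2}$. The function

$$
e=ah^2\cosh x_1+sh\sinh x_1
$$

solves $Ae=0$. Choose smooth functions with vanishing normal derivative and traces $\partial_n\cosh x_1$ and $\partial_n\sinh x_1$. Applying $A$ to them, we find $v_1$ with $S^\star v_1=\partial_ne$ and $|v_1|\le Ch$. Define

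$$
w=(e+h^{5/2}-y_b)^+\ \text{ in }\Omega,\qquad \tilde w=w*y_d,\qquad v=v_1-\frac{w-\tilde w}{\lambda},
$$

where $w$ is extended by zero.

The support of $w$ lies in $\{|x|\le Ch\}$, and $h^{-2}w(h\xi)\to(a+s\xi_1-y_b(\xi))^+$ uniformly as $h\to0$. In particular, $0\le\tilde w\le Ch^{N+2}$. By (5.1), $S^\star(w-\tilde w)=0$. Hence $S^\star v=\partial_ne$ and

$$
\lambda v+SS^\star v=\min\{e,\ y_b-h^{5/2}\}+\tilde w+\lambda v_1 .
$$

The last two terms are $O(h^3)$, so $v$ is feasible for small $h$.

By (5.2), $f(S^\star v)=j-ah^2+\kappa s^2h^2+O(h^3)$. Since $\varepsilon/\lambda^2\le h^{-N-2}$, we also have

$$
\sqrt\varepsilon\,\|v\|_\Omega\le C\sqrt\varepsilon\,h+h^{-(N+2)/2}\big(\|w\|_\Omega+\|\tilde w\|_\Omega\big)=h\Big(\|(a+s\xi_1-y_b)^+\|_{L^2(\mathbb R^N)}+o(1)\Big)
$$

as $(h,\varepsilon)\to0$. Consequently, there are $h_*,\varepsilon_*\in(0,1]$ such that

$$
j_{\lambda,\varepsilon}\le j-\big(m(0)+c_1\big)h^2\qquad\text{if } h\le h_*,\ \ \varepsilon\le\varepsilon_*,\ \ \lambda\le h^2,\ \ t\ge h^{N+2}. \tag{5.3}
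$$

We may assume $\sqrt a\,h_*\le r_0$.

*Step 2: a lower bound for $j_{\lambda,\varepsilon}$.* Let $\lambda\le\lambda_*:=h_*^2$ and $\varepsilon\le\varepsilon_*$. Write $u=u_{\lambda,\varepsilon}$ and $y=Su$.

If $t\ge h_*^{N+2}$, we compare (5.3) for $h=h_*$ with $j_{\lambda,\varepsilon}\ge j-y(0)\ge j-C\|u\|_\Gamma$. This gives $\|u\|_\Gamma\ge c$.

Otherwise, let $h=t^{1/(N+2)}$. Then $\lambda\le\sqrt t\le h^2$, so (5.3) applies. Put $\rho_h=h^{-N}\rho(\cdot/h)$. Young's inequality and the constraint $-\lambda v_{\lambda,\varepsilon}\ge y-y_b$ give

$$
\frac\varepsilon2\|v_{\lambda,\varepsilon}\|_\Omega^2\ge(\rho_h,y-y_b)_\Omega-\frac t2\|\rho_h\|_\Omega^2=(\rho_h,y)_\Omega-m(0)h^2 .
$$

By the interior gradient estimate, $|(\rho_h,y)_\Omega-y(0)|\le Ch\|u\|_\Gamma$. With (5.2) we obtain

$$
j_{\lambda,\varepsilon}\ge j-m(0)h^2-Ch\|u\|_\Gamma .
$$

Comparison with (5.3) shows $\|u\|_\Gamma\ge ch$. ∎

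### 5.2. Test example 2

Here the multiplier is a function on $\Gamma$, and $\bar u$ is only slightly smoother than Lemma 4.3 guarantees. Fix $\gamma\in(0,\frac12)$, a smooth local parametrization $\Phi$ of $\Gamma$, and a smooth function $\zeta\not\equiv0$ with compact support in the domain of $\Phi$. Define

$$
\bar u(\Phi(\xi))=\zeta(\xi)\sum_{k\ge1}2^{-(1+\gamma)k}\cos(2^k\xi_1),
$$

and $\bar u=0$ on the rest of $\Gamma$. This Weierstrass function belongs to $C^{1,\gamma}(\Gamma)$. By Schauder theory, $\bar y=S\bar u\in C^{2,\gamma}(\bar\Omega)$ and $\Lambda\bar u\in L^\infty(\Gamma)$. We set

$$
y_b=\bar y,\qquad y_a=\bar y-1,\qquad y_d=\bar y+M .
$$

We have $E^\star1=-\partial_nw$, where $Aw=1$ and $w|_\Gamma=0$. Thus $E^\star1\ge c$ by Hopf's lemma, and we can choose the constant $M$ such that $ME^\star1\ge\alpha\Lambda\bar u$. For every feasible $u$,

$$
f'(\bar u)(u-\bar u)=(ME^\star1-\alpha\Lambda\bar u,\ \bar y-Su)_\Gamma\ge0 .
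$$

Hence $\bar u$ is indeed optimal. For small $\sigma>0$, the function $\bar y-\sigma\cosh x_1$ is the state of a Slater point.

**Theorem 5.2.** *Let $p=(1+\gamma)/(3-6\gamma)$ and $\hat\varepsilon=\min\{1,\varepsilon\}$. For these data there is $c>0$ such that*

$$
\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma\ge c\,\hat\varepsilon^{\,p}\qquad\text{whenever }\lambda^2/\varepsilon\le\hat\varepsilon^{\,(N+2)/3}.
$$

*Proof.* In this range, $\|v_{\lambda,\varepsilon}\|_\Omega\le C\hat\varepsilon^{-1/6}$. For $\varepsilon\le1$, this follows from Theorem 4.1. For $\varepsilon>1$, it follows from Lemma 3.2 with a fixed $\tilde v$. Therefore $\|u_{\lambda,\varepsilon}\|_{H^{3/2}(\Gamma)}\le C\hat\varepsilon^{-1/6}$.

Consider the functionals

$$
\ell_k(u)=\int u(\Phi(\xi))\,\zeta(\xi)\cos(2^k\xi_1)\,d\xi .
$$

They satisfy $|\ell_k(u)|\le C\|u\|_\Gamma$ and $|\ell_k(u)|\le C2^{-3k/2}\|u\|_{H^{3/2}(\Gamma)}$. The Fourier transform of $\zeta^2$ decays rapidly, and $|2^i\pm2^k|\ge2^{k-1}$ for $i\ne k$. Hence

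$$
\ell_k(\bar u)=\tfrac12\,2^{-(1+\gamma)k}\int\zeta^2\,d\xi+O(2^{-2k}).
$$

For all $k$ beyond some fixed $k_0$, it follows that

$$
\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma\ge c\,2^{-(1+\gamma)k}-C\,2^{-3k/2}\,\hat\varepsilon^{-1/6}.
$$

Take the smallest such $k$ for which the second term is at most half of the first. Then $2^k\le C\hat\varepsilon^{-1/(3-6\gamma)}$, and the claim follows. ∎

Since $p\downarrow\frac13$ as $\gamma\downarrow0$, the exponent $\frac13$ in (1.3) cannot be replaced by a larger one. By Theorem 5.1, the exponent $1/(N+2)$ is attained.

### 5.3. Choice of the parameters

**Corollary 5.1.** *(i) Under Assumption 4.1, the rule $\varepsilon=\lambda^{6/(N+5)}$ gives*

$$
\|u_{\lambda,\varepsilon}-\bar u\|_\Gamma=O\big(\lambda^{2/(N+5)}\big)\qquad\text{as }\lambda\to0 .
$$

*The rule (1.2) gives the order $\lambda^{(1-\sigma_1)/(N+2)}$, and this order is exact in Test example 1.*

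*(ii) Let $A=-\Delta+I$, let $\Omega$ be of class $C^\infty$, and let $\theta>2/(N+5)$. There are two sets of data satisfying Assumption 4.1 such that, for all small $\lambda$ and all $\varepsilon>0$, at least one of the two control errors is bounded below by $c\lambda^\theta$.*

*(iii) Let $A$ and $\Omega$ be as in (ii), and let $\lambda_n\to0$. Then $u_{\lambda_n,\varepsilon_n}\to\bar u$ in $L^2(\Gamma)$ holds for all data satisfying Assumption 4.1 if and only if $\varepsilon_n\to0$ and $\lambda_n^2/\varepsilon_n\to0$.*

*Proof.* Part (i) follows by inserting the two rules in Theorems 4.1 and 5.1.

Let $\mathcal E$ be the larger of the control errors in the two test examples. Let $\lambda\le\lambda_*$ be so small that $\lambda^2\le\varepsilon_*^{(N+5)/3}$. We claim that

$$
\mathcal E\ge c\,\max\big\{\min\{1,\varepsilon\}^{p},\ \min\{1,t\}^{1/(N+2)}\big\}\qquad\forall\varepsilon>0. \tag{5.4}
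$$

If $\varepsilon\ge\varepsilon_*$, Theorem 5.2 applies and gives $\mathcal E\ge c$. If $\varepsilon<\varepsilon_*$, Theorem 5.1 gives the bound by the second term. The bound by the first term then follows from Theorem 5.2 when $t\le\varepsilon^{(N+2)/3}$. For larger $t$, the second term dominates the first. This proves (5.4).

The necessity in (iii) is immediate from (5.4), and the sufficiency is contained in Theorem 3.1.

For (ii), note that (5.4) gives $\mathcal E\ge c$ if $\varepsilon\ge1$ or $t\ge1$. In the remaining case,

$$
\lambda^2=\varepsilon t\le C\,\mathcal E^{\,N+2+1/p}.
$$

It suffices to choose $\gamma$ so small that $2/(N+2+1/p)\le\theta$. ∎
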